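\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\1{\mathbf{1}}
\newcommand\RR{\mathbb{R}}
\newcommand\Ex{\mathbf{E}}
\newcommand\dd{\mathrm{d}}
\newcommand\Aa{\mathcal{A}}
\newcommand\Ee{\mathcal{E}}
\newcommand\Ff{\mathcal{F}}
\newcommand\Gg{\mathcal{G}}
\newcommand\Pp{\mathcal{P}}

\begin{document}

\title{On the Gaussian Approximation of a Poissonian\\ Change-Boundary Model with Variable Jump Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson process on the unit cube of $\RR^d$, $d\geq2$, is observed. Its intensity jumps from $n$ to $n(1+r)$ across the graph of an unknown function. The two levels are known, the jump size $r>0$ is below a fixed constant, and $nr^2\geq1$. The Le Cam distance between this model and the model of the same edge in white Gaussian noise is found up to constant factors. For edges of H\"older smoothness $\beta$ its order is
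$$
\min\Bigl\{1,\ r^{\frac{\alpha}{\alpha+d-1}}\,(nr^2)^{\frac{d-1}{2(\beta+d-1)}}\Bigr\},\qquad \alpha=\min\{\beta,1\}.
$$
The order is $r^{1/d}$ for flat edges, and $\min\{1,r\,n^{(d-1)/(2d)}\}$ when the indicator of the region above the edge is replaced by an arbitrary $[0,1]$-valued function of total variation at most $L\geq2$. This gives necessary and sufficient conditions for asymptotic equivalence as $r\to0$. For planar edges of smoothness $2$ the condition is $r=o(n^{-1/5})$, and for jumps of larger order the distance tends to its maximal value. Both deficiencies have the stated order, so the distance cannot be reduced in order by changing the Gaussian noise level.
\end{abstract}

\section{Introduction}

A jump of fixed size in the intensity of a Poisson process leads to a log Poisson limiting likelihood ratio, whereas a jump of a signal in white Gaussian noise (WGN) leads to a log Wiener one (see~\cite{IH81,Kut98}). The first process turns into the second when the jump is small~\cite{Da10,DN}. Dachian and Yang~\cite{DY} gave this relation a statistical meaning. For $n$ Poisson processes on an interval, with a jump of size $r_n\to0$ such that $nr_n^2\to\infty$, they showed that estimation and testing of the change-point reduce asymptotically to the same problems for a signal in WGN. Their result, like the recent work~\cite{AD} on steep continuous transitions, concerns a scalar parameter.

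Such a reduction is most needed in imaging. There the data are often photon counts and the change-point becomes an unknown curve or surface, while much of the theory of edge recovery is developed for Gaussian noise (see~\cite{KT93,Don99}). We ask whether a faint edge in a Poisson image can be treated as an edge in WGN, simultaneously for all decision problems with bounded loss. In other words, we ask whether the two experiments are close in the sense of Le Cam~\cite{LC86}.

We answer this question for an edge between two known constant levels, with small jump size $r$ and $nr^2\geq1$, by finding the exact order of the Le Cam distance in every dimension $d\geq2$. For flat edges the condition $r\to0$ suffices, although the distance decreases only as $r^{1/d}$. For H\"older edges it does not suffice. There is a critical jump size $n^{-\gamma}$, with an explicit $\gamma\in(0,1/2)$. Below it the two models are asymptotically equivalent. Above it each model can solve, with vanishing risk, a decision problem on which the other fails. The formula for $\gamma$ changes at smoothness $\beta=1$. We also find the critical size for the class of images of bounded variation.

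Let us compare this with the known results on asymptotic equivalence. For smooth densities and intensities on an interval, equivalence with WGN was proved by Nussbaum~\cite{Nu96} and by Brown, Carter, Low and Zhang~\cite{BCLZ}. Ray and Schmidt-Hieber~\cite{RS18} obtained matching bounds for the distance. These results need smoothness at least $1/2$, and equivalence can fail at that value~\cite{BZ98}. In $d$-dimensional regression, Rei\ss~\cite{Re08} needs smoothness above $d/2$. An image with an edge has Sobolev smoothness below $1/2$, so none of these results applies. For jumps of fixed size the known approximations are of Poisson type (see~\cite{BM01,MR13}). The recent paper~\cite{SBDD} on Gaussian surrogates in Poisson imaging compares the errors of particular estimators. We know of no earlier bound on the distance between the two edge experiments.

Our upper bound uses Le Cam's coupling of likelihood ratios, the two-step localization of~\cite{Nu96}, and the dyadic quantile construction of Koml\'os, Major and Tusn\'ady~\cite{KMT}, also used in~\cite{BCLZ}. We run this construction in thin cells which follow a preliminary estimate of the edge. The exponent $1/d$ is the one found by Beck~\cite{Be85} for the Gaussian approximation of multivariate empirical processes, and by Alexander~\cite{Al90} for the discrepancy of half-spaces. However, the absence of a good coupling does not by itself give a lower bound for a deficiency. The main step of our lower bound is therefore a decision problem, built from a Radon-type inversion, which separates the two models. As in~\cite{BZ98,RS18}, many independent copies of a local problem are then combined.

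Section~\ref{Sec1} introduces the two models. Section~\ref{Sec2} states the main results and derives them from six lemmas. Section~\ref{Sec3} gives the consequences for estimation and testing. The lemmas are proved in Section~\ref{Sec4}.

\section{Change-boundary model with variable jump size}
\label{Sec1}

Fix $d\geq2$ and put $m=d-1$. Points of $D=[0,1]^d$ are written $z=(x,y)$ with $x\in[0,1]^m$. An \emph{image} is a measurable function $g:D\to[0,1]$. We observe $n$ independent Poisson processes on $D$ of intensity $1+rg$, where $r>0$ is known and $g$ is not. Their superposition is sufficient, so we regard the observation as one Poisson process of intensity $n(1+rg)$, and we allow real values of $n$. Its law is denoted $P^n_g$ and the experiment is denoted $\Pp_n$.

The Gaussian experiment $\Gg_N$, with laws $Q^N_g$, consists in observing
$$
Y(\dd z)=g(z)\,\dd z+N^{-1/2}\,W(\dd z),\qquad z\in D,
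$$
where $W$ is a white Gaussian noise. Throughout the paper $N=nr^2$.

Let $\beta,L>0$ and let $k=\lceil\beta\rceil-1$. The class $\Theta_\beta$ consists of the functions $\vartheta:[0,1]^m\to[1/4,3/4]$ whose partial derivatives of orders $1,\dots,k$ are bounded by $L$, and whose partial derivatives of order $k$ are H\"older continuous with exponent $\beta-k$ and constant $L$. We write $\Theta_\infty$ for the class of \emph{affine} functions from $[0,1]^m$ to $[1/4,3/4]$, and we use the convention $1/(\infty+m)=0$.

We always assume the first of the following conditions, and one of the other two.

\medskip
\noindent\textbf{(C1)} We have $0<r\leq r_0$ and $N=nr^2\geq1$, where $r_0>0$ is a sufficiently small constant.

\medskip
\noindent\textbf{(C2)} The parameter set consists of the images $g_\vartheta=\1_{\{y>\vartheta(x)\}}$, $\vartheta\in\Theta_\beta$, for some $\beta\in(0,\infty]$.

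\medskip
\noindent\textbf{(C3)} The parameter set consists of all images whose total variation in the interior of $D$ is at most $L$, for some $L\geq2$.

\medskip
The constant $r_0$ depends only on $d$, $\beta$ and $L$. The same is true of the positive constants $c$ and $C$, which may change from line to line, and of the constants implicit in $\asymp$.

For experiments $\Ee=\{P_g\}$ and $\Ff=\{Q_g\}$ with the same parameter set, the deficiency and the Le Cam distance are
$$
\delta(\Ee,\Ff)=\inf_T\,\sup_g\|TP_g-Q_g\|,\qquad
\Delta(\Ee,\Ff)=\max\bigl\{\delta(\Ee,\Ff),\delta(\Ff,\Ee)\bigr\}.
$$
Here $T$ runs over Markov kernels and $\|P-Q\|=\sup_A|P(A)-Q(A)|$, so that $\Delta\leq1$. Two sequences of experiments are asymptotically equivalent if $\Delta\to0$.

\section{Asymptotic behavior of the Le Cam distance}
\label{Sec2}

Under \textbf{C2} we put $\alpha=\min\{\beta,1\}$ and define $\rho>0$ by
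\begin{equation}
\label{rho}
\rho^2=r^{\frac{2\alpha}{\alpha+m}}\,N^{\frac{m}{\beta+m}}=
\begin{cases}
r^2\,n^{m/(\beta+m)},&\text{if }\beta\leq1,\\
r^{2/d}\,(nr^2)^{m/(\beta+m)},&\text{if }1\leq\beta<\infty,\\
r^{2/d},&\text{if }\beta=\infty.
\end{cases}
\end{equation}

\begin{theorem}
\label{T1}
Under the conditions \textbf{\emph{C1}} and \textbf{\emph{C2}}, each of the deficiencies $\delta=\delta(\Pp_n,\Gg_N)$ and $\delta=\delta(\Gg_N,\Pp_n)$ satisfies
\begin{equation}
\label{main}
\max\bigl\{c\min\{1,\rho\},\ 1-C\rho^{-2}\bigr\}\leq\delta\leq C\rho.
\end{equation}
\end{theorem}

\begin{theorem}
\label{T2}
Under the conditions \textbf{\emph{C1}} and \textbf{\emph{C3}}, both deficiencies satisfy~\eqref{main} with $\rho=r\,n^{m/(2d)}$.
\end{theorem}

\begin{corollary}
\label{Cor}
Let $r=r_n>0$ satisfy $r_n\to0$ and $nr_n^2\geq1$. Under \textbf{\emph{C2}} put
$$
\gamma=\frac{d-1}{2(\beta+d-1)}\quad\text{if }\beta\leq1,\qquad
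\gamma=\frac{d(d-1)}{2(\beta+d^2-1)}\quad\text{if }1\leq\beta\leq\infty,
$$
and under \textbf{\emph{C3}} put $\gamma=(d-1)/(2d)$. Then $\Pp_n$ and $\Gg_N$ are asymptotically equivalent if and only if $r_nn^\gamma\to0$. If this condition fails, $\Pp_n$ is not asymptotically equivalent to $\Gg_{N'_n}$ for any sequence $N'_n>0$. If $r_nn^\gamma\to\infty$, then $\inf_{N'>0}\Delta(\Pp_n,\Gg_{N'})\to1$.
\end{corollary}

Indeed, $\rho$ is a fixed positive power of $rn^\gamma$. Moreover, the noise level of a Gaussian observation can be raised by adding noise. So $\delta(\Pp_n,\Gg_{N'})\geq\delta(\Pp_n,\Gg_N)$ if $N'\geq N$, and $\delta(\Gg_{N'},\Pp_n)\geq\delta(\Gg_N,\Pp_n)$ if $N'\leq N$. Under \textbf{C2} this covers the variance-stabilized model with signal $2\sqrt{n(1+rg)}$ and unit noise, which corresponds to $N'=4n(\sqrt{1+r}-1)^2$.

The critical jump sizes in the plane are given in Table~\ref{Tab}.

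\begin{table}[ht]
\caption{Critical jump size $n^{-\gamma}$ for $d=2$}
\label{Tab}
\medskip
\centerline{\begin{tabular}{|c|c|c|c|c|c|}
\hline
class & $\beta=1/2$ & $\beta=1$, or \textbf{C3} & $\beta=2$ & $\beta=3$ & flat edges\\
\hline
$\gamma$ & $1/3$ & $1/4$ & $1/5$ & $1/6$ & $0$\\
\hline
\end{tabular}}
\end{table}

The formula~\eqref{rho} can be read as follows. The data locate the edge up to a band made of about $N^{m/(\beta+m)}$ cells, each containing about $r^{-2}$ points. If a cell is cut into boxes containing about one point each, the edge meets about $r^{-2m/(\alpha+m)}$ of them. Each such box contributes $r^2$ to the squared distance. Smoothness beyond $\beta=1$ reduces the number of cells. It does not help inside a cell, where the slope of the edge remains uncertain.

We now state the lemmas from which the theorems follow.

\paragraph{Lemmas for the upper bounds}
For $\alpha\in(0,1]$ we define a binary tree of boxes whose root (generation $0$) is the unit cube. Let a box have vertical side $t$ and longest horizontal side $s$. If $t>s^\alpha$, we halve the vertical side. Otherwise we halve the first of the longest horizontal sides. By induction $s^\alpha/2\leq t\leq2s^\alpha$, and all horizontal sides lie in $[s/2,s]$. The boxes of generation $j$ thus form a grid with
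\begin{equation}
\label{sides}
s\asymp2^{-j/(m+\alpha)},\qquad t\asymp s^\alpha.
\end{equation}
Given $M\geq1$, we stop the tree at generation $J=\lfloor\log_2M\rfloor$. Writing $f_B$ for the mean of $f$ over $B$, we put
$$
\omega(f)=\sum_B\frac1{|B|}\int_B|f-f_B|,
$$
where the sum is over all boxes of generations $0,\dots,J$.

\begin{lemma}
\label{L1}
Let $0<r\leq1$, $1\leq M\leq r^{-2}$ and $\lambda_0\in\{1,1+r\}$. One can construct on one probability space a Poisson process $\Pi$ of intensity $M\lambda_0$ and a white noise $W$ on the unit cube, with the following property. For a measurable $f$ with $1\leq\lambda_0+rf\leq1+r$, let $Z^P_f$ be the likelihood ratio of the intensity $M(\lambda_0+rf)$ with respect to $M\lambda_0$, evaluated at $\Pi$, and let $Z^G_f=\exp\{r\sqrt M\,W(f)-\frac12r^2M\int f^2\}$. Then, for all such $f$,
$$
\Ex\Bigl(\sqrt{Z^P_f}-\sqrt{Z^G_f}\Bigr)^2\leq Cr^2\bigl(1+\omega(f)\bigr).
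$$
\end{lemma}

A \emph{cell} is a subset of $\RR^d$ identified with the unit cube by a bimeasurable bijection which multiplies all volumes by a constant. Functions on a cell are regarded as functions on the unit cube.

\begin{lemma}
\label{L2}
Let $D$ be covered by finitely many disjoint cells of volume $M/n$, where $1\leq M\leq r^{-2}$. Let $g_0$ be equal to $0$ or to $1$ on each cell. There are Markov kernels $T$ and $T'$ such that, for every image $g$,
$$
\max\bigl\{\|TP^n_g-Q^N_g\|,\ \|T'Q^N_g-P^n_g\|\bigr\}^2\leq Cr^2\sum\bigl(1+\omega(f)\bigr).
$$
Here $f=g-g_0$ on $D$ and $f=0$ outside $D$, and the sum is over the cells on which $f\not\equiv0$.
\end{lemma}

Under \textbf{C2} we put
$$
w=\frac1{\lceil N^{1/(\beta+m)}\rceil},\qquad K=w^{-m},\qquad h=\frac{2K}{N}.
$$
Then $K\asymp N^{m/(\beta+m)}$, and $h\geq w^\beta$ if $\beta<\infty$. We write $P_\vartheta$ and $Q_\vartheta$ for the laws corresponding to $g_\vartheta$.

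\begin{lemma}
\label{L3}
Assume \textbf{\emph{C1}} and \textbf{\emph{C2}}. For each $\vartheta_0\in\Theta_\beta$ there are Markov kernels $T$ and $T'$ such that, for all $\vartheta\in\Theta_\beta$,
$$
\max\bigl\{\|TP^{n/2}_\vartheta-Q^{N/2}_\vartheta\|,\ \|T'Q^{N/2}_\vartheta-P^{n/2}_\vartheta\|\bigr\}\leq C\rho\,\bigl(1+\|\vartheta-\vartheta_0\|_1/h\bigr)^{1/2}.
$$
\end{lemma}

\begin{lemma}
\label{L4}
Assume \textbf{\emph{C1}} and \textbf{\emph{C2}}. In each of the experiments $\Pp_{n/2}$ and $\Gg_{N/2}$ there is an estimator $\widehat\vartheta$, with values in a finite subset of $\Theta_\beta$, such that $\Ex_\vartheta\|\widehat\vartheta-\vartheta\|_1\leq Ch$ for all $\vartheta\in\Theta_\beta$.
\end{lemma}

\paragraph{Final argument for the upper bound in Theorem~\ref{T1}}
By sufficiency, $\Pp_n$ is equivalent to $\Pp_{n/2}\otimes\Pp_{n/2}$, and $\Gg_N$ is equivalent to $\Gg_{N/2}\otimes\Gg_{N/2}$. Keep the first Poisson observation and compute $\widehat\vartheta$ from it. Transform the other observation by a kernel of Lemma~\ref{L3} with $\vartheta_0=\widehat\vartheta$. By independence, Lemma~\ref{L4} and Jensen's inequality,
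$$
\Delta(\Pp_{n/2}\otimes\Pp_{n/2},\ \Pp_{n/2}\otimes\Gg_{N/2})\leq C\rho\,\sup_\vartheta\Ex_\vartheta\bigl(1+\|\widehat\vartheta-\vartheta\|_1/h\bigr)^{1/2}\leq C\rho.
$$
Keeping the Gaussian observation and computing $\widehat\vartheta$ from it, we get in the same way $\Delta(\Pp_{n/2}\otimes\Gg_{N/2},\,\Gg_{N/2}\otimes\Gg_{N/2})\leq C\rho$. The triangle inequality concludes.\qed

\paragraph{Final argument for the upper bound in Theorem~\ref{T2}}
Cut $D$ into cubes of side $w_0=1/\lceil N^{1/d}\rceil$. There are at most $2^dN$ of them, and $M=nw_0^d\in[2^{-d}r^{-2},r^{-2}]$. So $M\geq1$ if $r_0\leq2^{-d/2}$. We apply Lemma~\ref{L2} with $g_0=0$ and $\alpha=1$.

In the original coordinates, all sides of a box $B$ of generation $j$ are of order $w_02^{-j/d}$. By the Poincar\'e inequality, $|B|^{-1}\int_B|g-g_B|$ is at most $C(w_02^{-j/d})^{-m}$ times the total variation of $g$ in the interior of $B$. Summing over all cells and all $j\leq J$ gives $\sum\omega(g)\leq CL(2^Jw_0^{-d})^{m/d}\leq Cn^{m/d}$. Hence
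$$
\Delta^2(\Pp_n,\Gg_N)\leq Cr^2\bigl(nr^2+n^{m/d}\bigr).
$$
If $\rho\leq1$, then $r^2n^{1/d}\leq1$ because $m\geq1$, and so $nr^2\leq n^{m/d}$. If $\rho>1$, the bound is trivial.\qed

\paragraph{Lemmas for the lower bounds}
We first describe a problem in one cell $R=[-1,1]^m\times[-3,3]$. If $\beta<\infty$, fix a smooth function $\chi$ with compact support in $(-1,1)^m$, such that $0\leq\chi\leq1$ and $\chi=1$ on $[-1/2,1/2]^m$. If $\beta=\infty$, put $\chi=1$ on $[-1,1]^m$. Fix also a smooth probability density $p$ on $\RR^m$ supported in $\{\sum|b_i|\leq1\}$.

Let $\ell(x)=t+b\cdot x$, where $t$ is uniform on $[-1,1]$ and $b$ has density $p$. Let $s$ be a uniform random sign, with $t$, $b$ and $s$ independent. This defines a prior for $\tau=(\ell,s)$. Given $\eta>0$ and $\varepsilon\in(0,1)$, put $M=\eta\,\varepsilon^{-d}$ and
$$
A_\tau=\bigl\{z\in R:\ y>\chi(x)\bigl(\ell(x)-s\varepsilon\bigr)\bigr\}.
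$$
In the \emph{Poisson cell experiment} one observes a Poisson process on $R$ of intensity $M(1+r\1_{A_\tau})$. In the \emph{Gaussian cell experiment} one observes $r\sqrt M\,\1_{A_\tau}\,\dd z+W(\dd z)$ on $R$.

Let $\Ee$ and $\Ff$ be two experiments indexed by $\tau$, and let $\mu>0$. We say that $\Ff$ has \emph{advantage $\mu$} over $\Ee$ if there are an action space $\Aa$ and a gain $v(\tau,a)\in[-1,1]$ such that:
\begin{itemize}
\item[(i)] some randomized rule in $\Ff$ has mean gain $4\mu$ under the prior;
\item[(ii)] the observation $X$ of $\Ee$ satisfies $\Ex\sup_{a\in\Aa}\bigl|\Ex\bigl(v(\tau,a)\bigm|X\bigr)\bigr|\leq\mu$.
\end{itemize}

\begin{lemma}
\label{L5}
There are $\eta_0,c_0>0$, depending only on $d$, with the following property. If $\eta\leq\eta_0$ and $r^{2/d}\leq\varepsilon\leq\eta$, then each of the two cell experiments has advantage $\mu=c_0\,\eta\,r\sqrt{M\varepsilon}$ over the other.
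\end{lemma}

\begin{lemma}
\label{L6}
Let $\Ff$ have advantage $\mu\leq1/5$ over $\Ee$. Then, for every integer $K'\geq1$,
$$
\delta\bigl(\Ee^{\otimes K'},\Ff^{\otimes K'}\bigr)\geq\max\Bigl\{\frac1{16}\min\{1,\mu\sqrt{K'}\},\ 1-\frac{4}{\mu^2K'}\Bigr\},
$$
where each factor has its own parameter. Moreover, there is a loss with values in $[0,1]$ whose Bayes risk under the product prior is at most $4/(\mu^2K')$ in $\Ff^{\otimes K'}$ and at least $1-4/(\mu^2K')$ in $\Ee^{\otimes K'}$.
\end{lemma}

\paragraph{Final argument for the lower bounds in Theorems~\ref{T1} and~\ref{T2}}
Let $\eta\leq\eta_0$ be a small constant and let $r_0\leq\eta^{d/2}$. Take $\varepsilon=r^{2/d}$ if $\beta\geq1$, and $\varepsilon=\eta$ if $\beta<1$. In both cases Lemma~\ref{L5} applies and $r^2M\leq\eta$. In particular $\mu\leq1/5$ for small $\eta$.

Suppose first that $\beta<\infty$. For a small constant $c_*$, define $w_*$ and $h_*$ by $h_*=c_*w_*^\beta$ and $nw_*^mh_*=M$. Then $w_*^{m+\beta}=r^2M/(c_*N)\leq\eta/c_*$. Choosing $\eta$ after $c_*$, we can ensure that $w_*\leq1/2$. So $[0,1]^m$ contains $K'\asymp w_*^{-m}$ cubes of side $2w_*$ with disjoint interiors. Denote their centers by $x_j$ and put
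$$
\vartheta(x)=\frac12+h_*\sum_{j=1}^{K'}\chi\Bigl(\frac{x-x_j}{w_*}\Bigr)\Bigl(\ell_j\Bigl(\frac{x-x_j}{w_*}\Bigr)-s_j\varepsilon\Bigr).
$$
We have $|\vartheta-1/2|\leq3h_*$, and the derivatives of order $i\leq\lceil\beta\rceil$ are bounded by $Ch_*w_*^{-i}$. Therefore $\vartheta\in\Theta_\beta$ if $c_*$ is small.

If $\beta=\infty$, we use the same formula with $K'=1$, $w_*=1/2$ and $h_*=2^mM/n\leq2^m\eta$. Then $\vartheta\in\Theta_\infty$ if $\eta$ is small.

Restrict $\Pp_n$ and $\Gg_N$ to these edges. Outside the $K'$ rescaled copies of $R$ the observations are ancillary. Inside them we have $K'$ independent cell experiments, because $nw_*^mh_*=M$ and $Nw_*^mh_*=r^2M$. Different values of $\tau$ may give the same edge, but repeating a parameter value does not change a deficiency. Finally,
$$
\mu^2K'\asymp r^2M\varepsilon\,(n/M)^{m/(\beta+m)}\asymp\rho^2,
$$
since $M\asymp r^{-2}$ and $\varepsilon=r^{2/d}$ when $\beta\geq1$, while $M\asymp\varepsilon\asymp1$ when $\beta<1$. Lemmas~\ref{L5} and~\ref{L6} now give the lower bound of Theorem~\ref{T1} for both deficiencies.

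If $\vartheta$ has Lipschitz constant at most $1$, the total variation of $g_\vartheta$ is at most $\sqrt2$. So the lower bound of Theorem~\ref{T2} follows from the case $\beta=L=1$ of Theorem~\ref{T1}.\qed

\section{Parameter estimation and hypothesis testing}
\label{Sec3}

The next theorem restates the results in terms of risks.

\begin{theorem}
\label{T3}
Assume \textbf{\emph{C1}} and either \textbf{\emph{C2}} or \textbf{\emph{C3}}, and let $\rho$ be as in the corresponding theorem.
\begin{itemize}
\item[\emph{(a)}] For every estimator in one of the models $\Pp_n$, $\Gg_N$, there is a randomized estimator in the other whose risk differs by at most $C\rho$, for all images in the parameter set and all losses with values in $[0,1]$. For every test in one model, there is a test in the other whose rejection probability differs by at most $C\rho$ for all these images.
\item[\emph{(b)}] There is a decision problem with loss in $[0,1]$ whose Bayes risk is at most $C\rho^{-2}$ in $\Gg_N$ and at least $1-C\rho^{-2}$ in $\Pp_n$. There is another one for which the roles of the two models are exchanged.
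\end{itemize}
\end{theorem}

Part~(a) follows by composing the given procedure with the kernels of the upper bound. Part~(b) is the last assertion of Lemma~\ref{L6}, with the loss averaged over the conditional law of $(\tau_1,\dots,\tau_{K'})$ given the edge.

Thus, below the critical jump size, minimax risks for bounded losses and power envelopes transfer between the two models with their exact constants. Above it no general transfer is possible. The problems in~(b) are specially constructed, and we do not claim that the usual estimation risks differ there.

Let us note that the critical size cannot be seen from finite-dimensional distributions of the local likelihood ratio. Fix $k$ and $A$, and restrict both experiments to $k$ edges lying within $L^1$ distance $A/N$ of the first one. The region where the $k$ images do not all agree splits into at most $2^k\lceil A\rceil$ sets of volume at most $1/N$, on each of which all the images are constant. On such a set, of volume $M/n$, only the total count matters. If $M\geq1$, Lemma~\ref{L1} applies with $\omega(f)=0$. If $M<1$, both likelihood ratios satisfy $\Ex(\sqrt Z-1)^2\leq r^2$, and any coupling will do. The proof of Lemma~\ref{L2} then gives $\Delta\leq C(k,A)\,r$, whatever the value of $n$.

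\section{Proofs of the lemmas}
\label{Sec4}

For a random variable, $\|\cdot\|_q$ denotes the norm in $L^q$ of the underlying probability.

\begin{proof}[Proof of Lemma~\ref{L1}]
We use the following case of Bobkov's bound for transport distances~\cite{Bo18}. Let $S_k$ be a sum of $k$ i.i.d.\ centered variables with variance $1$ and sixth moment at most $B$. If $S_k$ is constructed as the quantile transform of a standard normal variable $\xi$, then
\begin{equation}
\label{quant}
\|S_k-\sqrt k\,\xi\|_4\leq C(B).
\end{equation}

Put $\bar M=M\lambda_0$. For a box $B$ of generation less than $J$, with halves $B'$ and $B''$, let $\xi_B=|B|^{-1/2}\bigl(W(B')-W(B'')\bigr)$. Let $\xi_0$ be the integral of $W$ over the cube. These variables are independent and standard normal.

Define the total number of points of $\Pi$ as the Poisson$(\bar M)$ quantile transform of $\xi_0$. Recursively, given $\Pi(B)=k$, define $\Pi(B')$ as the Binomial$(k,1/2)$ quantile transform of $\xi_B$. In the boxes of generation $J$, place the points independently and uniformly. Then $\Pi$ is a Poisson process of intensity $\bar M$. Write $\nu=\Pi-\bar M\,\dd z$ and
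$$
e_0=\nu(1)-\sqrt{\bar M}\,\xi_0,\qquad e_B=\Pi(B')-\Pi(B'')-\sqrt{\bar M|B|}\,\xi_B.
$$
The total count is a sum of $\lfloor\bar M\rfloor$ i.i.d.\ Poisson variables with mean in $[1,2]$, so $\|e_0\|_4\leq C$ by~\eqref{quant}. Applying~\eqref{quant} conditionally on $\Pi(B)$, and using $\bar M|B|\geq1$, we get
$$
\|e_B\|_4\leq C+\bigl\|\sqrt{\Pi(B)}-\sqrt{\bar M|B|}\bigr\|_4\,\|\xi_B\|_4\leq C.
$$
When the boxes are ordered by generation, the $e_B$ are martingale differences.

Let $\bar f$ be the function obtained by averaging $f$ over the boxes of generation $J$. Then $\bar f=\int f+\sum_Bc_B(\1_{B'}-\1_{B''})$ with $c_B=(f_{B'}-f_{B''})/2$. The values of $f$ lie in an interval of length $1$ containing $0$, so $c_B^2\leq|c_B|\leq|B|^{-1}\int_B|f-f_B|$. The inequalities of Burkholder and Minkowski give
$$
\bigl\|\nu(\bar f)-\sqrt{\bar M}\,W(\bar f)\bigr\|_4^2\leq C\Bigl(\|e_0\|_4^2+\sum_Bc_B^2\|e_B\|_4^2\Bigr)\leq C\bigl(1+\omega(f)\bigr).
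$$
Next, $\bar M2^{-J}\leq4$ and $|f-\bar f|\leq1$, so $u=\bar M\int(f-\bar f)^2\leq4\omega(f)$. The fourth moments of $\nu(f-\bar f)$ and of $\sqrt{\bar M}\,W(f-\bar f)$ are at most $3u^2+u$. Therefore
\begin{equation}
\label{lin}
\bigl\|\nu(f)-\sqrt{\bar M}\,W(f)\bigr\|_4^2\leq C\bigl(1+\omega(f)\bigr).
\end{equation}

Put $q=\ln(1+rf/\lambda_0)$, so that $|q-rf|\leq Cr^2$ and $\ln Z^P_f=\nu(q)-\bar M\int(e^q-1-q)$. Since $1\leq M\leq r^{-2}$, each of the quantities
$$
\|\nu(q-rf)\|_4,\qquad\Bigl|\bar M\!\int(e^q-1-q)-\frac{r^2M}2\!\int f^2\Bigr|,\qquad r\bigl(\sqrt{\bar M}-\sqrt M\bigr)\|W(f)\|_4
$$
is at most $Cr$. With~\eqref{lin}, this yields $\|\ln Z^P_f-\ln Z^G_f\|_4^2\leq Cr^2(1+\omega(f))$. Both likelihood ratios have second moment at most $e^{r^2M}\leq e$. The lemma follows from the Cauchy--Schwarz inequality and from $(\sqrt a-\sqrt b)^2\leq\frac14(\ln a-\ln b)^2(a+b)$.
\end{proof}

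\begin{proof}[Proof of Lemma~\ref{L2}]
Use the construction of Lemma~\ref{L1} independently in all the cells, with $\lambda_0=1+rg_0$, and discard what lies outside $D$. This gives a coupling $\mathbb P$ of $P^n_{g_0}$ and $Q^N_{g_0}$ which does not depend on $g$. Let $T$ and $T'$ be the conditional laws of each observation given the other.

Let $Z^P$ and $Z^G$ be the likelihood ratios of $g$ with respect to $g_0$ in the two models. Then $TP^n_g$ is the law of $Y$ under the measure $Z^P\mathbb P$, and $Q^N_g$ is its law under $Z^G\mathbb P$. Hence
$$
\|TP^n_g-Q^N_g\|\leq\tfrac12\Ex|Z^P-Z^G|\leq\bigl\|\sqrt{Z^P}-\sqrt{Z^G}\bigr\|_2,
$$
and the same bound holds for $T'$.

Both likelihood ratios are products over the cells of the variables of Lemma~\ref{L1}. Let $H_i^2$ be the left-hand side of the inequality of that lemma in the $i$-th cell. It vanishes if $f\equiv0$ there. By independence, $\Ex\sqrt{Z^PZ^G}=\prod(1-H_i^2/2)\geq1-\sum H_i^2/2$. So $\|\sqrt{Z^P}-\sqrt{Z^G}\|_2^2\leq\sum H_i^2$.
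\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
Cut $[0,1]^m$ into $K$ cubes $Q=x_Q+w[0,1]^m$. As cells take those of the sets
$$
\bigl\{x\in Q,\ \ \vartheta_0(x)+ih<y\leq\vartheta_0(x)+(i+1)h\bigr\},\qquad i\in\mathbb Z,
$$
which meet $D$. They are identified with unit cubes by the map $(x,y)\mapsto\bigl((x-x_Q)/w,\ (y-\vartheta_0(x))/h\bigr)$. The function $g_0=g_{\vartheta_0}$ is constant on each cell, and $(n/2)w^mh=r^{-2}$. So Lemma~\ref{L2} applies to the half samples with $M=r^{-2}$.

Fix $Q$. In the new coordinates $f=\1_{\{y>u(x)\}}-\1_{\{y>0\}}$, where $u(x)=(\vartheta-\vartheta_0)(x_Q+wx)/h$. Since $h\geq w^\beta$, Taylor's formula writes $u$ as a polynomial of degree at most $\lceil\beta\rceil-1$ plus a remainder whose supremum and $\alpha$-H\"older constant are at most $C$. If $\beta=\infty$, the function $u$ is itself affine. All norms on polynomials of bounded degree are equivalent. Hence
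$$
|u(x)|\leq\kappa_Q,\qquad|u(x)-u(x')|\leq\kappa_Q|x-x'|^\alpha,\qquad\text{where }\kappa_Q=C(1+\|u\|_1)\geq1.
$$

By the first inequality, $f$ vanishes on all but at most $2\kappa_Q+2$ cells above $Q$. A box contributes at most $1$ to $\omega(f)$, and it contributes only if it meets the graph of $u$. By~\eqref{sides}, the boxes of generation $j$ above $Q$ form at most $C2^{jm/(m+\alpha)}$ vertical columns. By the second inequality, the graph meets at most $C\kappa_Q$ boxes in each column. Summing over $j\leq J$, we see that the cells above $Q$ contribute at most $C\kappa_QM^{m/(m+\alpha)}$ to the sum in Lemma~\ref{L2}.

It remains to note that $\sum_Q\kappa_Q=CK(1+\|\vartheta-\vartheta_0\|_1/h)$ and that $r^2M^{m/(m+\alpha)}K\asymp\rho^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L4}]
This is the classical argument of maximum likelihood over a net. Take a maximal $h$-separated subset of $\Theta_\beta$ for the $L^1$ distance, and let $\widehat\vartheta$ maximize the likelihood over it. For $j\geq1$, a ball of radius $jh$ contains at most $e^{CK}j^d$ points of the net. If $\beta=\infty$, this is a volume bound in dimension $d$. If $\beta<\infty$, the whole net has at most $\exp\{Ch^{-m/\beta}\}\leq e^{CK}$ points by the entropy bound of Kolmogorov and Tikhomirov~\cite{KoTi}.

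Let $\vartheta_0$ be a point of the net with $\|\vartheta-\vartheta_0\|_1\leq h$, and let $\vartheta'$ be another point of the net. Denote the corresponding images by $g$, $g_0$, $g'$, and put $\lambda=1+rg$, $\lambda_0=1+rg_0$, $\lambda'=1+rg'$. Let $\Lambda$ be the likelihood ratio of $\vartheta'$ with respect to $\vartheta_0$. In the Poisson and Gaussian models, $\ln\Ex_\vartheta\Lambda^{1/2}$ equals, respectively,
$$
\frac n2\int\Bigl[(\lambda-\lambda_0)\bigl(\sqrt{\lambda'/\lambda_0}-1\bigr)-\tfrac12\bigl(\sqrt{\lambda'}-\sqrt{\lambda_0}\bigr)^2\Bigr]
$$
and
$$
\frac N2\int\Bigl[\tfrac12(g-g_0)(g'-g_0)-\tfrac18(g'-g_0)^2\Bigr].
$$
Both are at most $Nh-cN\|\vartheta'-\vartheta_0\|_1$. The event $\widehat\vartheta=\vartheta'$ implies $\Lambda\geq1$, and $Nh=2K$. By Markov's inequality, the probability that $\|\widehat\vartheta-\vartheta_0\|_1\in[jh,(j+1)h)$ is at most $(j+1)^d\exp\{(C-cj)K\}$. Since $K\geq1$, summation over $j\geq2C/c$ gives the result.
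\end{proof}

\begin{proof}[Proof of Lemma~\ref{L5}]
In this proof the constants depend only on $d$; in particular they do not depend on $\eta$. We take $\eta_0\leq1/8$ and put $I=r^2M$ and $\sigma=\sqrt{I\varepsilon}$. The assumptions give
$$
I\leq\eta,\qquad M\varepsilon^d=\eta,\qquad M\varepsilon=\eta\,\varepsilon^{1-d}\geq1.
$$

We treat the two cell experiments together. As reference law we take the one in which $A_\tau$ is replaced by the empty set, and we denote its expectation by $\Ex_0$. The expectation over $\ell$ is denoted $\Ex_\ell$. Under the reference law, put $\nu=M^{-1/2}(\Pi-M\,\dd z)$ in the Poisson case and $\nu=W$ in the Gaussian case. Let $Z_A$ be the likelihood ratio corresponding to a set $A\subset R$.

\medskip
\emph{Step 1. Linearization.} In both cases
$$
\Ex_0Z_AZ_B=e^{I|A\cap B|},\qquad\Ex_0Z_A\,\nu(B)=\sqrt I\,|A\cap B|,\qquad\Ex_0\nu(B)^2=|B|,\qquad\Ex_0Z_A^8\leq C.
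$$
Write $A_\pm=A_{(\ell,\pm1)}$. Then $A_-\subset A_+$, and the slab $S_\ell=A_+\setminus A_-$ has volume $2\varepsilon\int\chi\asymp\varepsilon$. Put $D_\ell=Z_{A_+}-Z_{A_-}$. The identities above give
\begin{equation}
\label{D2}
\Ex_0\bigl(D_\ell-\sqrt I\,\nu(S_\ell)\bigr)^2=e^{I|A_+|}-e^{I|A_-|}-I|S_\ell|\leq I|S_\ell|\bigl(e^{I|R|}-1\bigr)\leq C\eta\sigma^2.
\end{equation}
Also $D_\ell=Z_{A_-}(Z_{S_\ell}-1)$, with independent factors. The variable $\ln Z_{S_\ell}$ is an affine function of a normal variable, or of a Poisson variable with mean $M|S_\ell|\geq c$. Its mean is $O(\sigma^2)$ and its variance is $O(\sigma^2)$, so $\|\ln Z_{S_\ell}\|_8\leq C\sigma$. From $|Z-1|\leq|\ln Z|\,(1+Z)$ we obtain
\begin{equation}
\label{D4}
\Ex_0D_\ell^4\leq C\sigma^4.
\end{equation}

\medskip
\emph{Step 2. Ridge functions.} Fix a smooth function $\phi\geq0$, $\phi\not\equiv0$, with support in $(-1,1)$, and let $\psi=\phi^{(d+1)}$. For a bounded measurable $\theta$ vanishing outside $[-1,1]$, define on $\RR^d$
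$$
G_\theta(x,y)=\frac12\iint p(b)\,\psi(u)\,\theta(u+y-b\cdot x)\,\dd u\,\dd b=\frac12\int p(b)\,H^{(d+1)}(y-b\cdot x)\,\dd b.
$$
Here $H(v)=(-1)^{d+1}\int\phi(u-v)\theta(u)\,\dd u$ is smooth and is supported in $[-2,2]$. The function $G_\theta$ is continuous and bounded, and it vanishes for $|y|>2+|x|$. Integrating by parts $d+1$ times in $b$, in the direction of $x$, we get $|G_\theta(x,y)|\leq C|x|^{-d-1}$. Since $x\in\RR^{d-1}$, it follows that
$$
G_\theta\in L^1(\RR^d)\cap L^\infty(\RR^d).
$$

Let $V=[-1/4,1/4]^d$ and, for $z\in V$, let $k_\ell(z)=\psi\bigl((y-\ell(x))/\varepsilon\bigr)$. If $k_\ell(z)\neq0$, then $|t|\leq1/2+\varepsilon<1$. So in the following expectation the variable $t$ may be integrated over the whole line. For $z\in V$ and $z'=(x',y')\in\RR^d$, this gives
\begin{equation}
\label{ker}
\Ex_\ell\Bigl[k_\ell(z)\,\theta\Bigl(\frac{y'-\ell(x')}\varepsilon\Bigr)\Bigr]=\varepsilon\,G_\theta\Bigl(\frac{z'-z}\varepsilon\Bigr).
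\end{equation}

Our actions will be functions $a\in L^2(V)$ with $\|a\|_2\leq1$. Put
$$
U(\ell,a)=\varepsilon^{-(d+1)/2}\int_Va\,k_\ell,\qquad v(\tau,a)=s\,\sin\bigl(\eta\,U(\ell,a)\bigr).
$$
By~\eqref{ker} with $\theta=\psi$ and Young's inequality,
\begin{equation}
\label{Bessel}
\Ex_\ell U(\ell,a)^2\leq\|G_\psi\|_1\,\|a\|_2^2\leq C.
\end{equation}

Now let $G=G_\theta$ with $\theta=\1_{(-1,1]}$. For $z\in V$ and $z'\in R$ put
$$
\Gamma_z(z')=\varepsilon^{-d/2}\,G\Bigl(\frac{x'-x}\varepsilon,\ \frac{y'/\chi(x')-y}\varepsilon\Bigr)\quad\text{if }\chi(x')>0,
$$
and $\Gamma_z(z')=0$ otherwise. If $\chi(x')>0$, then $\1_{S_\ell}(z')=\theta\bigl((y'/\chi(x')-\ell(x'))/\varepsilon\bigr)$. So~\eqref{ker} gives $\Ex_\ell[k_\ell(z)\1_{S_\ell}(z')]=\varepsilon^{1+d/2}\,\Gamma_z(z')$. Define the random function $F(z)=\nu(\Gamma_z)$, $z\in V$, which is a statistic. By Fubini's theorem,
\begin{equation}
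\label{back}
\Ex_\ell\bigl[U(\ell,a)\sqrt I\,\nu(S_\ell)\bigr]=\sigma\langle a,F\rangle.
\end{equation}

We shall need the bounds
\begin{equation}
\label{Gam}
\|\Gamma_z\|_1\leq C\varepsilon^{d/2},\qquad c\leq\|\Gamma_z\|_2\leq C,\qquad\int_V\Gamma_z(z')^2\,\dd z\leq C.
\end{equation}
The upper bounds follow by a change of variables, since $\chi\leq1$. For the lower bound, note that $\chi(x')=1$ when $\max_i|z'_i-z_i|\leq2\varepsilon$. Hence $\|\Gamma_z\|_2^2\geq\int_{[-2,2]^d}G^2$. This integral is positive, because $G$ is continuous and $G(0,\cdot)=H^{(d+1)}/2\not\equiv0$.

\medskip
\emph{Step 3. Reduction to a linear problem.} For an observation $X$, put
$$
\Phi(X,a)=\tfrac12\,\Ex_\ell\bigl[\sin(\eta U(\ell,a))\,D_\ell\bigr].
$$
By Bayes' formula, $\Phi(X,a)$ is the posterior mean of $v(\tau,a)$ multiplied by the marginal density of $X$ with respect to the reference law. So the mean gain of a rule $a(X)$ is $\Ex_0\Phi(X,a(X))$, and the quantity in~(ii) is $\Ex_0\sup_a|\Phi(X,a)|$.

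We use $|\sin u-u|\leq|u|^{3/2}$, the identity~\eqref{back}, H\"older's inequality in $\ell$ and~\eqref{Bessel}. For all $a$ with $\|a\|_2\leq1$ this gives
$$
\bigl|2\Phi(X,a)-\eta\sigma\langle a,F\rangle\bigr|\leq C\eta\Bigl(\Ex_\ell\bigl(D_\ell-\sqrt I\,\nu(S_\ell)\bigr)^2\Bigr)^{1/2}+C\eta^{3/2}\bigl(\Ex_\ell D_\ell^4\bigr)^{1/4}.
$$
The right-hand side does not depend on $a$. By~\eqref{D2} and~\eqref{D4},
\begin{equation}
\label{red}
\Ex_0\sup_{\|a\|_2\leq1}\bigl|2\Phi(X,a)-\eta\sigma\langle a,F\rangle\bigr|\leq C\eta^{3/2}\sigma.
\end{equation}

\medskip
\emph{Step 4. The Poisson field $F$ is sparse and the Gaussian one is not.} In this step the norms of $F$ and $a$ are those of $L^q(V)$. In the Gaussian case $F(z)$ is normal with variance $\|\Gamma_z\|_2^2$. So~\eqref{Gam} gives
\begin{equation}
\label{FG}
\Ex_0\|F\|_1\geq c,\qquad\Ex_0\|F\|_4\leq C.
\end{equation}
In the Poisson case $\Ex_0|F(z)|\leq2\sqrt M\,\|\Gamma_z\|_1\leq C\sqrt\eta$ and $\Ex_0\|F\|_2^2\asymp1$. The formula for fourth moments of Poisson integrals, together with~\eqref{Gam} and $M\geq1$, gives
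$$
\Ex_0\|F\|_2^4\leq3\Bigl(\int_V\|\Gamma_z\|_2^2\,\dd z\Bigr)^2+\frac1M\int_R\Bigl(\int_V\Gamma_z(z')^2\,\dd z\Bigr)^2\dd z'\leq C.
$$
By H\"older's inequality, $\Ex_0\|F\|_2\geq(\Ex_0\|F\|_2^2)^{3/2}(\Ex_0\|F\|_2^4)^{-1/2}$. So in the Poisson case
\begin{equation}
\label{FP}
\Ex_0\|F\|_1\leq C\sqrt\eta,\qquad c\leq\Ex_0\|F\|_2\leq C.
\end{equation}

To give the advantage to the Gaussian experiment, take $\Aa=\{a:\|a\|_\infty\leq1\}$. Then $\sup_a|\langle a,F\rangle|=\|F\|_1$, and the supremum is attained at $a^*=\operatorname{sign}F$. Its expectation is at least $c$ in the Gaussian case and at most $C\sqrt\eta$ in the Poisson case.

To give the advantage to the Poisson experiment, take $\Aa=\{a:\|a\|_2\leq1,\ \|a\|_1\leq\sqrt\eta\}$. On this set $\|a\|_{4/3}\leq\|a\|_1^{1/2}\|a\|_2^{1/2}\leq\eta^{1/4}$. So in the Gaussian case $\Ex_0\sup_a|\langle a,F\rangle|\leq C\eta^{1/4}$ by~\eqref{FG}. In the Poisson case put $\Xi=\max\{\|F\|_2,\ \|F\|_1/\sqrt\eta\}$ and $a^*=F/\Xi$, with $0/0=0$. Then $a^*\in\Aa$. By the Cauchy--Schwarz inequality and~\eqref{FP},
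$$
\Ex_0\langle a^*,F\rangle=\Ex_0\frac{\|F\|_2^2}{\Xi}\geq\frac{(\Ex_0\|F\|_2)^2}{\Ex_0\Xi}\geq c.
$$

In both situations, therefore, the favored experiment has a rule with $\Ex_0\langle a^*,F\rangle\geq c_1$, where $c_1>0$ depends only on $d$. In the other experiment $\Ex_0\sup_a|\langle a,F\rangle|\leq C\eta^{1/4}$. Put $\mu=c_1\eta\sigma/16$. By~\eqref{red}, if $\eta_0$ is small enough, the rule $a^*$ has mean gain at least $4\mu$, and~(ii) holds. Replacing $a^*$ by the action $0$ with a suitable probability makes the mean gain exactly $4\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L6}]
We use the product prior and actions $(a_1,\dots,a_{K'})\in\Aa^{K'}$, and we write $v_j=v(\tau_j,a_j)$. In $\Ff^{\otimes K'}$, apply the rule of~(i) to each factor. Then the $v_j$ are i.i.d.\ with mean $4\mu$.

In $\Ee^{\otimes K'}$, consider an arbitrary randomized rule. Given the observations and the actions, the $\tau_j$ are independent, and the conditional law of $\tau_j$ is its posterior law given $X_j$. So the $v_j$ are conditionally independent, with conditional means $\bar v_j$ satisfying
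$$
|\bar v_j|\leq V_j=\sup_a\bigl|\Ex\bigl(v(\tau_j,a)\bigm|X_j\bigr)\bigr|.
$$
The variables $V_j\in[0,1]$ are i.i.d., and $\Ex V_j\leq\mu$ by~(ii).

For the first bound, let $k=\min\{K',\lfloor1/(25\mu^2)\rfloor\}\geq1$ and $u=1/(2\sqrt k)$. Take the gain
$$
\Psi(v_1,\dots,v_k)=\operatorname{Im}\prod_{j=1}^k(\cos u+\mathrm i\,v_j\sin u)\in[-1,1].
$$
It is affine in each variable and vanishes at the origin. On $[-1,1]^k$ its partial derivatives are bounded by $\sin u$. Hence in $\Ee^{\otimes K'}$ every rule has mean gain
$$
\Ex\,\Psi(\bar v_1,\dots,\bar v_k)\leq k\mu\sin u.
$$
In $\Ff^{\otimes K'}$ the mean gain is $\cos^ku\;\operatorname{Im}(1+\mathrm i\xi)^k$ with $\xi=4\mu\tan u$. We have $\cos^ku\geq1-ku^2/2=7/8$ and $k\xi\leq2.2\,\mu\sqrt k\leq1/2$. The binomial series for the imaginary part is alternating with decreasing terms, so $\operatorname{Im}(1+\mathrm i\xi)^k\geq k\xi-(k\xi)^3/6\geq\frac{23}{24}k\xi$. The mean gain is thus at least $3k\mu\sin u$.

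For a gain in $[-1,1]$, the advantage of $\Ff^{\otimes K'}$ in optimal mean gain is at most twice the deficiency. Therefore
$$
\delta\bigl(\Ee^{\otimes K'},\Ff^{\otimes K'}\bigr)\geq k\mu\sin u\geq0.47\,\mu\sqrt k\geq\tfrac1{16}\min\{1,\mu\sqrt{K'}\}.
$$

For the second bound, let the loss be the indicator of the event $\sum_{j\leq K'}v_j\leq\frac52\mu K'$. By Chebyshev's inequality, its mean in $\Ff^{\otimes K'}$ is at most $\frac49(\mu^2K')^{-1}$. In $\Ee^{\otimes K'}$ we have
$$
\sum_jv_j\leq\mu K'+\sum_j(v_j-\bar v_j)+\sum_j(V_j-\Ex V_j).
$$
The last two sums are centered, with variances at most $K'$. Each exceeds $\frac34\mu K'$ with probability at most $\frac{16}9(\mu^2K')^{-1}$. So every rule has mean loss at least $1-\frac{32}9(\mu^2K')^{-1}$. The difference of the two Bayes risks is at least $1-4/(\mu^2K')$, and it is a lower bound for the deficiency.
\end{proof}

\end{document}
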